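# On the Absence of Spurious Local Minima for Kolmogorov–Arnold Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for Kolmogorov–Arnold Networks (KANs) have so far described a neighborhood of a random initialization, where KANs and multi-layer perceptrons (MLPs) behave alike. In this paper, we study the whole parameter space and find that the two architectures differ. We consider two-layer KANs with $n\ge2$ inputs, $n_d\ge3$ polynomial basis functions, and the tanh or sigmoid transformation. For almost every set of $N$ samples and every hidden dimension $m\ge N-1$, we prove that each critical point of the squared loss either has zero loss or is a strict saddle. Already for $m\ge (N-1)/(n_d-2)$, every local minimum fits all but fewer than $(n+1)n_d$ samples exactly. For $m\ge N-1$, it follows that gradient descent (GD) from almost every initialization either escapes to infinity or reaches zero loss at an eventually linear rate, and that stochastic gradient descent (SGD) almost surely has no limit of positive loss. For $n_d=2$ the model is an MLP, and spurious local minima occur at every width on an open set of data. The proof rests on Ax's method for the functional Schanuel conjecture.

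## 1 Introduction

Kolmogorov [1] showed that addition and continuous functions of one variable suffice to build every continuous function on a cube:
$$f(x)=\sum_{q=1}^{2n+1}\Phi_q\Big(\sum_{p=1}^n\phi_{p,q}(x_p)\Big).$$
Liu et al. [2] turned this formula into a trainable architecture by expanding the univariate functions in a basis and allowing any width. A common variant composes Chebyshev polynomials with the hyperbolic tangent [3].

Gao and Tan [4] proved that GD and SGD converge linearly on wide two-layer KANs. For bounded inputs, their width is at least of order $N^4$, and it increases with the number of basis functions. They note that their neural tangent kernel analysis shows no structural advantage of KANs over MLPs. Wang et al. [5] reached polylogarithmic width for the logistic loss under a kernel margin assumption, and [6] treats mini-batch SGD. All of these arguments work near the initialization.

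Away from the initialization, the corresponding question for MLPs has a negative answer. Yu and Chen [7] asserted that a sigmoid network with $N$ hidden units has no spurious local minima. Ding, Li and Sun [8] refuted this, and showed that with one input such minima occur at arbitrarily large widths for a set of labels of positive measure. One source of such minima is the duplication of a hidden unit, studied by Fukumizu and Amari [9] and recently in [10]. The positive results known to us exclude only spurious valleys [11], assume nondegeneracy of the critical point [12], or use a quadratic activation [13].

A hidden unit of a KAN can change the shape of its activation, whereas a unit of an MLP can only rescale it. This suggests a question: *Do the additional basis functions of a KAN remove the local minima that width cannot remove from an MLP?*

We show that they do, and that one additional basis function is enough. The closest idea we know concerns MLPs with several outputs, where a critical point produced by duplicating a unit is a saddle provided that a certain matrix is nonzero [14, 15]. Our main task is to prove that the analogous matrix is nonzero at *every* critical point of positive loss, however degenerate. The contributions are the following.

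(i) For the polynomial KANs of [4, Lemma 1] with $n\ge2$ and $n_d\ge3$, and for almost every data set, we prove that every critical point of positive loss is a strict saddle once $m\ge N-1$. We also prove a version in which the required width decreases like $1/n_d$.

(ii) We deduce convergence statements for GD and SGD that hold for almost every initialization, at any scale, with no assumption on a kernel eigenvalue.

(iii) We show that the landscape and GD results fail at every width when $n_d=2$, and that the exceptional null set of data cannot be removed.

## 2 Preliminaries

This section fixes the notation, the model and the training problem.

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$. "Almost every" and "null" refer to Lebesgue measure. A *strict saddle* is a critical point whose Hessian has a negative eigenvalue. A local minimum, strict or not, is *spurious* if it is not global.

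### 2.2 Kolmogorov–Arnold Networks

We use the two-layer model of [4], with parameters $\theta=(a,c)$:
$$f(x;\theta)=\sum_{q=1}^m g_q(z_q(x)),\qquad z_q(x)=\sum_{p=1}^n\sum_{k=1}^{n_d}a_{p,q,k}b_k(x_p),\qquad g_q=\frac1{\sqrt m}\sum_{k=1}^{n_d}c_{q,k}\,b_k\circ\phi .$$
Throughout, $b_1,\dots,b_{n_d}$ is any basis of the polynomials of degree at most $\ell:=n_d-1$, and $\phi$ is tanh or the logistic sigmoid. Thus $z_q$ and $g_q$ range over
$$\mathcal U=\operatorname{span}\{1,\ x_p^k: p\in[n],\,k\in[\ell]\},\qquad \mathcal W=\operatorname{span}\{1,\phi,\dots,\phi^\ell\}.$$
For $n_d=2$, this is a two-layer MLP with biases.

### 2.3 Problem Formulation

A data set is a point $(X,y)\in\mathbb R^{Nn}\times\mathbb R^N$, where $X=(x_1,\dots,x_N)$ and $x_{i,p}$ is the $p$-th coordinate of the $i$-th sample. The residuals and the loss are
$$r_i=f(x_i;\theta)-y_i,\qquad \mathcal L(\theta)=\frac1N\sum_{i=1}^N r_i^2 .$$
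The Gram matrix $G(\theta)$ has entries $\frac1N\langle\nabla_\theta r_i,\nabla_\theta r_j\rangle$. With $z_{qi}=z_q(x_i)$, a point $\theta$ is critical exactly when
$$\sum_i r_i\,w(z_{qi})=0,\qquad \sum_i r_i\,g_q'(z_{qi})\,u(x_i)=0\qquad(q\in[m],\ w\in\mathcal W,\ u\in\mathcal U).\tag{1}$$

## 3 Landscape Analysis

In this section, we find directions of negative curvature among the mixed derivatives between the two layers. The proofs are in Appendix A.

**Assumption 1.** The input dimension and the number of basis functions satisfy $n\ge2$ and $n_d\ge3$.

The mixed derivatives of unit $q$ involve the bilinear form
$$B_q(w,u)=\sum_i r_i\,w'(z_{qi})\,u(x_i),\qquad w\in\mathcal W,\ u\in\mathcal U.$$
Let $\rho_q$ be its rank. The first lemma holds for all data.

**Lemma 1.** *At a critical point with $r\ne0$, the Hessian of $\mathcal L$ has at least $\sum_q\rho_q-(N-2)$ negative eigenvalues. It also has a negative eigenvalue if, for some $q$, the function $z_q$ is constant and $\rho_q\ge1$.*

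At a critical point, $B_q(w,\cdot)$ vanishes for $w=1$ and for $w=g_q$. In an MLP unit with nonzero output weight, these two functions span $\mathcal W$, so $\rho_q=0$. In a KAN unit, $\ell-1$ directions remain, and the next lemma shows that they do contribute to the rank. Let $S=\{i:r_i\ne0\}$, and let $\nu_q$ be the number of distinct values among $\{z_{qi}\}_{i\in S}$.

**Lemma 2.** *Under Assumption 1, for almost every $(X,y)$, every critical point with $r\ne0$ satisfies*
$$\rho_q\ \ge\ \max\{1,\ \min(\nu_q,\ell)-1\}\qquad\text{for all }q\in[m].\tag{2}$$

This is the main step. A direct count of equations does not prove it, because the equations (1) may outnumber the coordinates of the data, and those of different units may be dependent. We control these dependencies through the transcendence of $\phi$. The third lemma bounds $\nu_q$ from below.

**Lemma 3.** *For almost every $X$ and every $S\subseteq[N]$, each nonconstant $z\in\mathcal U$ takes at least $|S|-n\ell+1$ distinct values on $\{x_i\}_{i\in S}$.*

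**Theorem 1.** *Under Assumption 1, for almost every $(X,y)$, the following hold for all $m$.*

*(a) If $m\ge N-1$, the Hessian has at least $m-N+2$ negative eigenvalues at every critical point of positive loss. In particular, every local minimum has zero loss.*

*(b) If $m(n_d-2)\ge N-1$, every critical point that is not a strict saddle has fewer than $(n+1)n_d$ nonzero residuals.*

*(c) The Gram matrix is positive definite at every point of zero loss.*

**Proof Sketch.** If (2) failed on a non-null set of data, the offending critical point could be chosen as an analytic function of the data. Differentiating the rank deficiency then gives linear relations among formal differentials. Ax's lemma shows that the terms passing through $\phi$ cancel on their own, whatever the dependencies between units. What remains involves one unit only and is contradicted by a dimension count. Lemmas 1 and 3 convert (2) into (a) and (b), and (c) follows from Sard's theorem.

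The network has $m(n+1)n_d$ parameters, so for almost every $y$ it cannot fit more samples than that. For $N\ge2(n+1)n_d$, the width in (b) is therefore within a factor $O(n)$ of the width needed for such a fit to exist at all. In particular, (b) applies at Kolmogorov's width $m=2n+1$ as soon as $n_d\ge2+(N-1)/(2n+1)$.

## 4 Convergence Analysis for GD and SGD

In this section, we apply Theorem 1 to the iteration
$$\theta(t+1)=\theta(t)-\eta_t\nabla\mathcal L_{\mathcal I_t}(\theta(t)),\qquad \mathcal L_{\mathcal I}=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}r_i^2 .\tag{3}$$
GD is the case $\mathcal I_t=[N]$. The proofs are in Appendix B.

We call $\eta>0$ *admissible* if $1/\eta$ is not an eigenvalue of any of the matrices $\nabla^2\mathcal L_{\mathcal I}(0)$. This excludes finitely many values. A schedule with batches of size $b$ is *balanced* if $\eta_t\to0$, $\sum_t\eta_t=\infty$, and $\sum_t\eta_t\big(\mathbf 1_{\mathcal I_t=\mathcal I}-\binom Nb^{-1}\big)$ converges for each batch $\mathcal I$ of size $b$. The following lemma is a variant of the saddle avoidance theorem of Lee et al. [16].

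**Lemma 4.** *Fix a schedule with admissible step sizes that either is balanced, or uses full batches and an eventually constant step size. Then the initial points from which (3) converges to a strict saddle form a null set.*

Since $\nabla\mathcal L$ is not globally Lipschitz, we run GD with step halving. Starting from $\eta_{-1}=\bar\eta$, we take $\eta_t$ to be the largest of $\eta_{t-1},\eta_{t-1}/2,\dots$ such that
$$\mathcal L(\theta(t+1))\le\mathcal L(\theta(t))-\tfrac{\eta_t}{2}\|\nabla\mathcal L(\theta(t))\|^2 .\tag{4}$$

**Theorem 2.** *Let Assumption 1 hold, let the data be as in Theorem 1, and let $m\ge N-1$. Suppose that $2^{-j}\bar\eta$ is admissible for all $j\ge0$. Then for almost every $\theta(0)$, either $\|\theta(t)\|\to\infty$, or GD converges to a point $\theta^*$ of zero loss. In the second case, $\eta_t$ is eventually a constant $\eta$, and for all large $t$,*
$$\mathcal L(\theta(t+1))\le(1-\eta\sigma^*)\,\mathcal L(\theta(t)),\qquad \sigma^*=\lambda_{\min}(G(\theta^*))>0 .$$

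**Theorem 3.** *Let Assumption 1 hold, let the data be as in Theorem 1, and let $m\ge N-1$. Let the step sizes be deterministic and admissible, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. Draw $\theta(0)$ from any density and, independently, i.i.d. uniform batches of any fixed size. Then almost surely, if SGD converges, its limit has zero loss.*

If only $m(n_d-2)\ge N-1$, the same proofs show that these limits have fewer than $(n+1)n_d$ nonzero residuals. The theorems allow the parameters to travel arbitrarily far from their initial values. Unlike the results of [4], they do not exclude unbounded trajectories, and they do not bound the time at which the linear rate begins.

## 5 Comparison with MLPs

We now show that Theorem 1 needs both the third basis function and the genericity of the data. The construction follows the approach of [8, 9], and the proof is in Appendix C.

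**Theorem 4.** *For all $n\ge1$ and $n_d\ge2$, there is $N_0$ such that the following hold for $N\ge N_0$.*

*(a) For almost every $X$, there are labels for which $\mathcal L$ has a spurious local minimum at every width $m\ge2$.*

*(b) If $n_d=2$, this happens on a nonempty open set of data $(X,y)$. For these data, every $m\ge2$ and every $\bar\eta>0$, GD converges to a point of positive loss from a nonempty open set of initializations.*

Let $n\ge2$, take almost any data set from the open set in (b), and use the Gaussian initialization of [4]. With two basis functions, GD converges to a point of positive loss with positive probability, however wide the network is. With three basis functions and $m\ge N-1$, this probability is zero.

## 6 Conclusion and Future Works

We have shown that trainable activations remove the spurious local minima of wide two-layer networks on generic data. This is an optimization advantage of KANs over MLPs that comes from the architecture itself.

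Three questions remain open. The first is whether trajectories that escape to infinity can keep a positive loss with positive probability. The second is whether the exceptional samples in Theorem 1(b) really occur. The third is the extension to physics-informed losses, where the inner weights also enter through derivatives in the input and our proof does not apply directly.

## A Proofs for Section 3

The sigmoid equals $(1+\tanh(z/2))/2$, so the two models differ by an invertible linear change of parameters. We may therefore take $\phi=\tanh$. The map $\theta\mapsto(g_q,z_q)_q$ is linear and onto, so we may count negative eigenvalues in the variables $(g_q,z_q)$.

### A.1 Proof for Lemma 1

In a direction $\xi=(w_q,u_q)_q$, the Hessian form of $\frac N2\mathcal L$ is
$$\|J\xi\|^2+\sum_q\Big(2B_q(w_q,u_q)+\sum_i r_i\,g_q''(z_{qi})\,u_q(x_i)^2\Big),$$
where $(J\xi)_i=\sum_q\big(w_q(z_{qi})+g_q'(z_{qi})u_q(x_i)\big)$. Let $\mathcal F\subseteq\mathcal W^m$ consist of the directions with all $u_q=0$ and $J\xi=0$. The Hessian pairs $\xi\in\mathcal F$ with any direction $(\tilde w_q,\tilde u_q)_q$ to give $\sum_qB_q(w_q,\tilde u_q)$. Hence it vanishes on $\mathcal F\times\mathcal F$, and its kernel meets $\mathcal F$ in $\mathcal F\cap\ker B$, where
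$$B:\mathcal W^m\to(\mathcal U^*)^m,\qquad (w_q)_q\mapsto(B_q(w_q,\cdot))_q .$$
A symmetric form that vanishes on a $j$-dimensional subspace meeting its kernel trivially has at least $j$ negative eigenvalues. So there are at least $\dim B(\mathcal F)$ of them.

By (1), $J$ maps $\mathcal W^m$ into $r^\perp$, and it maps the tuples of constants onto the line spanned by $(1,\dots,1)$. The sum of $\mathcal F$ and the tuples of constants thus has codimension at most $N-2$ in $\mathcal W^m$. Since $B$ kills constants and has rank $\sum_q\rho_q$, we get $\dim B(\mathcal F)\ge\sum_q\rho_q-(N-2)$.

If $z_q$ is constant and $B_q(w,\cdot)\ne0$, put $w-w(z_q)$ in position $q$ and zero elsewhere. This direction lies in $\mathcal F\setminus\ker B$. ∎

### A.2 Proof for Lemma 2

**Step 1: an analytic family.** Consider the triples $(X,y,\theta)$ such that $\theta$ is critical, $r\ne0$ and (2) fails. They form a semianalytic set, which is a countable union of analytic submanifolds [17]. Suppose that its projection to $(X,y)$ is not null. By Sard's theorem, the projection is a submersion at some point of one of these submanifolds. We obtain an analytic map $\theta(X,y)$, on an open ball of data, all of whose values are such critical points.

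Let $K$ be the fraction field of the real-analytic functions on this ball. The quantities $x_{i,p}$, $y_i$, $r_i$, $z_{qi}$ and $t_{qi}=\tanh z_{qi}$ are now elements of $K$. We allow coefficients from $K$ in $\mathcal U$ and $\mathcal W$. Primes and $\nabla$ still differentiate only the arguments of these functions. The equations (1) hold in $K$. Set
$$\mathcal U^\perp=\Big\{h\in K^N:\ \sum_ih_iu(x_i)=0\text{ for all }u\in\mathcal U\Big\}.$$
Outside the zero set of a nonzero analytic function, $S$, $\nu_q$ and $\rho_q$ agree with the same quantities computed over $K$. To reach a contradiction, it is enough to prove (2) over $K$.

**Step 2: formal differentials.** By a *vector field* we mean a $K$-linear combination $\partial$ of the partial derivatives in $x_{i,p}$ and $y_i$. For a subfield $K_0\supseteq\mathbb R$, let $\Omega_{K/K_0}$ be the space of Kähler differentials. This is the $K$-vector space generated by symbols $\mathrm dF$, $F\in K$, subject only to additivity, the product rule and $\mathrm dK_0=0$. A vector field that kills $K_0$ acts on it by contraction and by Lie derivative [18]:
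$$\iota_\partial(F_1\,\mathrm dF_2)=F_1\,\partial F_2,\qquad L_\partial(F_1\,\mathrm dF_2)=\partial F_1\,\mathrm dF_2+F_1\,\mathrm d(\partial F_2).$$
The operator $\mathrm d$ obeys the chain rule for polynomials, but not in general for tanh. Define
$$\zeta_{qi}=\frac{\mathrm dt_{qi}}{1-t_{qi}^2},\qquad \omega_{qi}=\zeta_{qi}-\mathrm dz_{qi}.$$
Since $\partial t_{qi}=(1-t_{qi}^2)\partial z_{qi}$, direct computation gives
$$\iota_\partial\omega_{qi}=0,\qquad L_\partial\zeta_{qi}=\mathrm d(\partial z_{qi}),\qquad L_\partial\omega_{qi}=0.\tag{5}$$

We record two more identities. Applying $\mathrm d$ to $\sum_ir_it_{qi}^k=0$ for $0\le k\le\ell$, and taking $K$-linear combinations, gives
$$\sum_iw(z_{qi})\,\mathrm dr_i+\sum_ir_iw'(z_{qi})\,\zeta_{qi}=0\qquad(w\in\mathcal W).\tag{6}$$
For $h\in\mathcal U^\perp$, the differentials of the coefficients of $z_q$ cancel from $\sum_ih_i\,\mathrm dz_{qi}$, and so
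$$\sum_ih_i\,\mathrm dz_{qi}=\sum_ih_i\,\nabla z_q(x_i)\cdot\mathrm dx_i.\tag{7}$$

We use the following theorem [18, Proposition 4]. *Let $K_0\subseteq K$ be fields of characteristic zero, let $c_1,\dots,c_j\in K_0$ be linearly independent over $\mathbb Q$, and let $E_s\in K^\times$ and $F\in K$. If $\sum_sc_s\,\mathrm dE_s/E_s+\mathrm dF=0$ in $\Omega_{K/K_0}$, then every $E_s$ is algebraic over $K_0$.* The next lemma is the standard consequence due to Ax [19].

**Lemma 5.** *Let $K_0$ be the common kernel of a set of vector fields. Suppose that $\Lambda\in K^{m\times N}$ satisfies $\sum_{q,i}\Lambda_{qi}\omega_{qi}=0$ in $\Omega_{K/K_0}$. Then $\Lambda$ is a $K$-linear combination of integer arrays $\mu$ with $\sum_{q,i}\mu_{qi}z_{qi}\in K_0$. The same holds with the sums restricted to a single $q$.*

*Proof.* By (5), the space of such $\Lambda$ is stable under each of the given vector fields. The derivative of a vector in its reduced echelon basis vanishes at all pivots and is therefore zero. So we may assume that the entries of $\Lambda$ lie in $K_0$.

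Write $\Lambda=\sum_sc_s\mu_s$, with integer arrays $\mu_s$ and $c_s\in K_0$ independent over $\mathbb Q$. Put $E_s=\exp(2\mu_s\cdot z)$. Since $\exp(2z_{qi})=(1+t_{qi})/(1-t_{qi})$, we have $\mathrm dE_s/E_s=2\mu_s\cdot\zeta$. The hypothesis becomes $\sum_sc_s\,\mathrm dE_s/E_s-\mathrm d(2\Lambda\cdot z)=0$. Each $E_s$ is then algebraic over $K_0$, and hence is killed by the given vector fields. Therefore $\mu_s\cdot z\in K_0$. The argument for a single $q$ is identical. ∎

**Step 3: separating the input terms.** The following lemma accounts for all the interactions between units.

**Lemma 6.** *Let $v\in K^N$, let $\gamma_1,\dots,\gamma_N\in K^n$, and let each row of $\Lambda\in K^{m\times N}$ lie in $\mathcal U^\perp$. If*
$$\sum_iv_i\,\mathrm dr_i+\sum_{q,i}\Lambda_{qi}\,\zeta_{qi}+\sum_i\gamma_i\cdot\mathrm dx_i=0\quad\text{in }\Omega_{K/\mathbb R},\tag{8}$$
*then $\gamma_i=0$ for all $i$.*

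*Proof.* Suppose first that $v=0$. By (7) and (8), $\sum\Lambda_{qi}\omega_{qi}$ is a combination of the $\mathrm dx_{i,p}$. Contracting with $\partial/\partial x_{i,p}$ and using (5) shows that this combination is zero. Lemma 5 with $K_0=\mathbb R$ gives $\sum\Lambda_{qi}\,\mathrm dz_{qi}=0$, and therefore $\sum\Lambda_{qi}\zeta_{qi}=0$. Now (8) reads $\sum_i\gamma_i\cdot\mathrm dx_i=0$, and contracting again gives $\gamma=0$.

For general $v$, we construct a second relation of the form (8) with the same $v$ and no $\mathrm dx$ terms. Subtracting it then reduces the claim to the first case.

Contract (8) with $\partial/\partial y_j$. By (5) and (7), we get $\sum_iv_i\,\partial r_i/\partial y_j=0$. Because $\theta(X,y)$ is critical, the function $V(X,y)=\frac12\|r\|^2$ satisfies $\partial V/\partial y_i=-r_i$, so the matrix $(\partial r_i/\partial y_j)$ is symmetric. The vector field $\partial=\sum_iv_i\,\partial/\partial y_i$ therefore satisfies
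$$\partial r=0,\qquad\partial X=0,\qquad\partial\sum_qg_q(z_{qi})=\partial(r_i+y_i)=v_i.\tag{9}$$
Put $h_{qi}=r_ig_q'(z_{qi})$. Then $h_q\in\mathcal U^\perp$ by (1), and $\partial h_q\in\mathcal U^\perp$ because $\partial X=0$. Equation (6) with $w=g_q$ reads
$$\sum_ig_q(z_{qi})\,\mathrm dr_i+\sum_ih_{qi}\,\zeta_{qi}=0.\tag{10}$$

Let $K_0=\ker\partial$. In $\Omega_{K/K_0}$ we have $\mathrm dr_i=0$ and $\mathrm dx_i=0$, so (7) and (10) give $\sum_ih_{qi}\omega_{qi}=0$ there. By Lemma 5, $h_q$ is a $K$-linear combination of integer vectors $\mu$ with $\sum_i\mu_i\,\partial z_{qi}=0$. Each such $\mu$ satisfies $\sum_i\mu_i\,\mathrm d(\partial z_{qi})=0$ in $\Omega_{K/\mathbb R}$, and hence
$$\sum_ih_{qi}\,\mathrm d(\partial z_{qi})=0\quad\text{in }\Omega_{K/\mathbb R}.\tag{11}$$
Finally, apply $L_\partial$ to (10) in $\Omega_{K/\mathbb R}$ and sum over $q$. By (5), (9) and (11),
$$\sum_iv_i\,\mathrm dr_i+\sum_{q,i}(\partial h_{qi})\,\zeta_{qi}=0 .$$
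This is the required relation. ∎

**Step 4: a constraint on one unit.** Fix $q$ and omit it from the notation. Let $\mathcal C\subseteq\mathcal W$ and $\mathcal V\subseteq\mathcal U$ be the left and right kernels of $B=B_q$. Define linear maps $H:\mathcal C\otimes\mathcal V\to\mathcal V^*$ and $\Gamma:\mathcal C\otimes\mathcal V\to(K^n)^N$ by
$$H(g\otimes u)(\tilde u)=\sum_ir_i\,g''(z_i)\,u(x_i)\,\tilde u(x_i),\qquad\Gamma(g\otimes u)=\big(r_i\,g'(z_i)\nabla u(x_i)\big)_{i}.$$
We claim that
$$\ker H\subseteq\ker\Gamma,\qquad\text{and hence}\qquad\operatorname{rank}\Gamma\le\dim\mathcal V.\tag{12}$$

For $g\in\mathcal C$ and $u\in\mathcal V$, apply $\mathrm d$ to $B(g,u)=0$. The differentials of the coefficients of $g$ drop out because $u\in\mathcal V$, and those of $u$ drop out because $g\in\mathcal C$. We are left with
$$\sum_ig'(z_i)u(x_i)\,\mathrm dr_i+\sum_ir_ig''(z_i)u(x_i)\,\zeta_i+\sum_ir_ig'(z_i)\nabla u(x_i)\cdot\mathrm dx_i=0.\tag{13}$$
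Let $\tau=\sum_sg^{(s)}\otimes u^{(s)}\in\ker H$, and put $h_i=r_i\sum_s(g^{(s)})''(z_i)u^{(s)}(x_i)$. The functional $\tilde u\mapsto\sum_ih_i\tilde u(x_i)$ on $\mathcal U$ vanishes on $\mathcal V$, so it equals $B(w,\cdot)$ for some $w\in\mathcal W$. Sum (13) over the terms of $\tau$ and subtract (6). The result has the form (8) with $\gamma=\Gamma(\tau)$. Row $q$ of $\Lambda$ is $(h_i-r_iw'(z_i))_i\in\mathcal U^\perp$, and the other rows are zero. Lemma 6 gives $\Gamma(\tau)=0$, which proves (12).

**Step 5: the case $\nu=1$.** Suppose that $\rho=0$, so that $\mathcal C=\mathcal W$ and $\mathcal V=\mathcal U$. Since $\ell\ge2$, there is $g\in\mathcal W$ with $g'=1$ and $g''=0$ at the common value of the $z_i$, $i\in S$. Let $u$ be a coordinate function. Then $H(g\otimes u)=0$ and $\Gamma(g\otimes u)\ne0$, contradicting (12). Hence $\rho\ge1$.

**Step 6: the case $\nu\ge2$.** The derivatives of the elements of $\mathcal W$ are the functions $(1-\tanh^2)\,Q(\tanh)$ with $\deg Q<\ell$. The vectors $(r_ig'(z_i))_i$, $g\in\mathcal W$, therefore form a space of dimension $\min(\nu,\ell)$. Let $\mathcal A$ be its intersection with $\mathcal U^\perp$, which consists of the vectors with $g\in\mathcal C$. Then $\rho=\min(\nu,\ell)-\dim\mathcal A$, and we must show that $\dim\mathcal A\le1$.

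Suppose that $\alpha,\beta\in\mathcal A$ are independent. Let $\mathcal V_p$ consist of the elements of $\mathcal V$ that depend only on the first $p$ variables, and let $Y_p$ be the space of their derivatives in the $p$-th variable. The elements of $Y_p$ are univariate polynomials of degree less than $\ell$. Since $\dim Y_p=\dim\mathcal V_p-\dim\mathcal V_{p-1}$ and $\dim\mathcal V_0\le1$,
$$\sum_{p=1}^n\dim Y_p\ge\dim\mathcal V-1 .$$
Moreover, each $Y_p$ is nonzero. Indeed, $\mathcal V$ has codimension $\rho\le\ell-2$ in $\mathcal U$, so it contains a nonconstant polynomial in the $p$-th variable alone.

Write $\alpha Y_p=\{(\alpha_iQ(x_{i,p}))_i:Q\in Y_p\}$. We show that
$$\dim(\alpha Y_p+\beta Y_p)\ge\dim Y_p+1.\tag{14}$$
We may extend scalars to the algebraic closure of $K$. The elements $x_{1,p},\dots,x_{N,p}$ are distinct, so by the Vandermonde determinant every nonzero vector of $\mathcal U^\perp$ has more than $\ell+1$ nonzero entries. Its entrywise product with a nonzero $Q\in Y_p$ is thus nonzero. In particular, $\dim\alpha Y_p=\dim Y_p$. If (14) failed, there would be an endomorphism $M$ of $Y_p$ with $\beta Q=\alpha\,M(Q)$ for all $Q$. An eigenvector of $M$ with eigenvalue $\lambda$ would give $(\beta-\lambda\alpha)Q=0$, which is impossible.

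Now let $Z_p=\Gamma(\mathcal C\otimes\mathcal V_p)$. Taking the $p$-th component at every sample kills $Z_{p-1}$ and maps $Z_p$ onto a space containing $\alpha Y_p+\beta Y_p$. Consequently,
$$\operatorname{rank}\Gamma=\dim Z_n\ge\sum_{p=1}^n(\dim Y_p+1)\ge\dim\mathcal V-1+n>\dim\mathcal V,$$
because $n\ge2$. This contradicts (12). Thus (2) holds over $K$, and Lemma 2 follows. ∎

### A.3 Proof for Lemma 3

Let $\psi:\mathbb R^n\to\mathbb R^{n\ell}$ list the nonconstant monomials of $\mathcal U$. Suppose that $z$ takes at most $|S|-n\ell$ values on $\{x_i\}_{i\in S}$, and choose one representative sample for each value. There are $n\ell$ other samples $i$, each with a representative $j(i)$, and the nonconstant coefficients of $z$ are orthogonal to all the vectors $\psi(x_i)-\psi(x_{j(i)})$.

For each of the finitely many index patterns, the determinant of these vectors is a nonzero polynomial in $X$. To see this, fix the representatives and choose the other points one at a time, using that the image of $\psi$ lies in no affine hyperplane. Outside the zero sets of these determinants, $z$ must be constant. ∎

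### A.4 Proof for Theorem 1

We discard the null sets of Lemmas 2 and 3 for all $m$. Part (a) follows from Lemma 1 and $\rho_q\ge1$.

For (b), consider a critical point with $|S|\ge(n+1)n_d$. If some $z_q$ is constant, it is a strict saddle by Lemmas 1 and 2. Otherwise Lemma 3 gives $\nu_q\ge\ell$ for all $q$. Then $\sum_q\rho_q\ge m(n_d-2)\ge N-1$, and Lemma 1 applies.

For (c), we also discard the critical values of the map $(X,\theta)\mapsto(X,(f(x_i;\theta))_i)$, which form a null set by Sard's theorem. For the remaining data, the gradients $\nabla_\theta r_i$ are independent wherever $r=0$. ∎

## B Proofs for Section 4

### B.1 Proof for Lemma 4

We begin with an elementary observation. Let $M$ be symmetric, and let $E\ne0$ be the span of its eigenvectors with eigenvalues of modulus greater than one. Let $1+\kappa$ be the smallest such modulus. If $0\ne\xi_0\in E$ and $\xi_{j+1}=M_j\xi_j$ with $\|M_j-M\|\le\kappa/4$, then $\|\xi_j\|\to\infty$. Indeed, let $P$ be the orthogonal projection onto $E$. Whenever $\|(I-P)\xi_j\|\le\|P\xi_j\|$, we have
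$$\|(I-P)\xi_{j+1}\|\le(1+\kappa/2)\|P\xi_j\|\le\|P\xi_{j+1}\|,$$
and the observation follows by induction.

Let $\theta^*$ be a strict saddle with Hessian $H^*$. Consider two trajectories that stay in the closed ball of radius $R\le1$ about $\theta^*$ from a time $t_1$ on. At step $t$, their difference is multiplied by $I-\eta_t\bar H_t$, where $\bar H_t$ is the average of $\nabla^2\mathcal L_{\mathcal I_t}$ over the segment between them.

For full batches and final step size $\eta$, the observation applies with $M=I-\eta H^*$, provided that $R$ is small and $t_1$ is large.

For a balanced schedule, divide the times from $t_1$ on into consecutive minimal blocks of total step size at least $\epsilon$. Within each block, every batch receives total step size $\epsilon\binom Nb^{-1}+o(1)$, uniformly as $t_1\to\infty$. The product of the matrices in a block is therefore
$$I-\epsilon H^*+O(\epsilon^2+\epsilon R)+o(1).$$
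For small $\epsilon$, the matrix $M=I-\epsilon H^*$ has $\kappa$ proportional to $\epsilon$. So the observation applies once $\epsilon$ and $R$ are small and $t_1$ is large.

In both cases, consider the points at time $t_1$ whose trajectories never leave the ball. They form a closed set that meets each translate of $E$ at most once, and this set is null by Fubini's theorem. Each update map is analytic, and admissibility makes its Jacobian determinant nonzero at the origin, hence almost everywhere. Preimages of null sets under these maps are thus null. To finish, cover the strict saddles by the interiors of countably many such balls and take the union over all large $t_1$. ∎

### B.2 Proof for Theorem 2

The first part is the standard argument of [20]. By the Łojasiewicz inequality [17], every point $\theta^*$ has a neighborhood on which $|\mathcal L-\mathcal L(\theta^*)|^{\vartheta}\le C\|\nabla\mathcal L\|$, for some $C>0$ and $\vartheta\in(0,1)$. Put $e_t=\mathcal L(\theta(t))-\mathcal L(\theta^*)$. If $\theta(t)$ lies in this neighborhood and $e_{t+1}\ge0$, then (4) and concavity give
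$$\|\theta(t+1)-\theta(t)\|\le\frac{2C}{1-\vartheta}\big(e_t^{1-\vartheta}-e_{t+1}^{1-\vartheta}\big).\tag{15}$$

If $\|\theta(t)\|\not\to\infty$, let $\theta^*$ be an accumulation point, so that $e_t\downarrow0$. Sum (15) from a late time at which $\theta(t)$ is close to $\theta^*$. This shows that the trajectory stays in the neighborhood and has finite length, so it converges to $\theta^*$. Since $\nabla\mathcal L$ is Lipschitz on bounded sets, the step size is halved only finitely often, and therefore $\theta^*$ is critical.

There are countably many eventually constant sequences with values in $\{2^{-j}\bar\eta\}$. Applying Lemma 4 to each of them shows that, for almost every $\theta(0)$, the limit is not a strict saddle. Theorem 1 then gives $\mathcal L(\theta^*)=0$ and $\sigma^*>0$. Near $\theta^*$ we have
$$\|\nabla\mathcal L\|^2=\tfrac4N\,r^\top Gr\ge2\sigma^*\mathcal L,$$
and (4) yields the stated rate. ∎

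### B.3 Proof for Theorem 3

The series in the definition of a balanced schedule have independent centered terms with summable variances. So the schedule is almost surely balanced. Suppose that $\theta(t)\to\theta^*$. Over a late minimal block of total step size at least one, the displacement is $-\nabla\mathcal L(\theta^*)+o(1)$, so $\theta^*$ is critical. By Lemma 4 and Fubini's theorem, the limit is almost surely not a strict saddle. Theorem 1(a) completes the proof. ∎

## C Proofs for Section 5

### C.1 Proof for Theorem 4

For the existence of the local minima, we may again take $\phi=\tanh$.

**Part (a).** Let $z_*$ be the first coordinate function, let $g_*=\tanh^\ell$, and let $\mathcal Q$ be the span of the products of two elements of $\mathcal U$. Define
$$\mathcal E_1=\operatorname{span}\{w(z_*),\ w'(z_*)u:\ w\in\mathcal W,\ u\in\mathcal U\},\qquad\mathcal E_2=g_*''(z_*)\,\mathcal Q .$$
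The function $\tanh z_*$ is transcendental over the polynomials. In this function, the elements of $\mathcal E_1$ have degree at most $\ell+1$, while the nonzero elements of $\mathcal E_2$ have degree $\ell+2$. Hence $\mathcal E_1\cap\mathcal E_2=0$.

Let $N_0=\dim(\mathcal E_1\oplus\mathcal E_2)$. For $N\ge N_0$ and almost every $X$, evaluation at the samples is injective on this space of analytic functions. So there is $r\in\mathbb R^N$ that annihilates $\mathcal E_1$ and satisfies
$$\sum_ir_i\,g_*''(z_*(x_i))\,Q(x_i)=\int_{[0,1]^n}Q\qquad(Q\in\mathcal Q).$$
Set $y_i=g_*(z_*(x_i))-r_i$ and $\Psi(g,z)=\sum_ir_i\,g(z(x_i))$. Then
$$\Psi(g,z_*)=0\ \text{ and }\ \nabla_z\Psi(g,z_*)=0\ \text{ for all }g\in\mathcal W,\qquad\nabla_z^2\Psi(g_*,z_*)\succ0.\tag{16}$$
Taylor's theorem shows that $\Psi\ge0$ near $(g_*/m,z_*)$. Let $\theta^*$ assign this pair to every unit. For $\theta$ near $\theta^*$,
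$$N\mathcal L(\theta)=\|r\|^2+2\sum_q\Psi(g_q,z_q)+\sum_i\big(f(x_i;\theta)-f(x_i;\theta^*)\big)^2\ge N\mathcal L(\theta^*)>0 .$$
Thus $\theta^*$ is a local minimum. By (16), $\Psi(g_*,z)>0$ for some $z$. The two-unit network $g_*(z_*)-\epsilon g_*(z)$ then has smaller loss for small $\epsilon>0$, so the minimum is spurious when $m\ge2$.

**Part (b).** Let $\ell=1$, and view the loss of a single unit as a function on $\mathcal W\times\mathcal U$. At the critical point $(g_*,z_*)$, the Hessian form of $\frac N2\mathcal L$ is
$$\sum_i\big(w(z_*(x_i))+g_*'(z_*(x_i))u(x_i)\big)^2+\int_{[0,1]^n}u^2,$$
which is positive definite. By the implicit function theorem, this critical point continues to a critical point $(\tilde g,\tilde z)$ for all nearby data. Since $\ell=1$, we have $\mathcal W=\operatorname{span}\{1,\tilde g\}$. The equations (1) therefore give the two equalities in (16) for the new residual, and the inequality persists by continuity. The argument of part (a) now produces a spurious local minimum $\theta^*$ for every $m\ge2$.

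Finally, choose a ball about $\theta^*$ on which the Łojasiewicz inequality holds and $\mathcal L\ge\mathcal L(\theta^*)$. Choose a smaller concentric ball from which every gradient step of size at most $\bar\eta$ lands in the first one. If $\theta(0)$ is close enough to $\theta^*$, then (15) shows by induction that the trajectory stays in the smaller ball and has finite length. Its limit has loss at least $\mathcal L(\theta^*)>0$. ∎
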